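# SHARP LAWS OF PARTIAL OBSERVATION FOR CONCENTRATED MAXIMA OF BOUNDED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical process indexed by a uniformly bounded class is observed on the best deterministic set of $M$ indices. We determine, to first order, all the ways in which its expected maximum can depend on $\log M$. The only assumption is one of concentration: the maximum dominates the fluctuation scale of a single function. The possible laws are characterized by two monotonicity conditions, and each is realized by increments of the uniform empirical process. In particular, under this assumption, any $N$ functions include $N^d$ that asymptotically retain a fraction $d$ of the expected maximum, and a fraction $\sqrt d$ in the Gaussian range. Both fractions are sharp. For Gaussian and Rademacher processes the square-root law holds without the concentration assumption. Under additional growth and regularity conditions, we deduce almost sure versions, with an application to kernel density estimators.

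*2020 Mathematics Subject Classification.* Primary 60F15, 60E15; Secondary 60G15, 62G07.

*Key words and phrases.* Empirical processes, partial observation, maximal inequalities, laws of the logarithm.

## 1. Introduction and statement of main results

Let $X_1,X_2,\dots$ be independent random elements with common law $P$. For a bounded measurable $f$, write $Pf=\int f\,dP$ and
$$S_n(f)=\sum_{i=1}^n\big(f(X_i)-Pf\big).$$
If $P$ is uniform on $[0,1]$ and $f$ is the indicator of a window $(t,t+a]$, then $n^{-1/2}S_n(f)$ is an increment of the uniform empirical process.

Call a nonempty class $\mathcal F$ of measurable functions *admissible* if its members take their values in a common interval of length one containing $0$. Every uniformly bounded class is a multiple of an admissible one. For finite nonempty $T\subseteq\mathcal F$ and $R\ge0$, put
$$w_n(T)=\mathbb E\max_{f\in T}S_n(f),\qquad W_n(R)=\sup_{\#T\le e^R}w_n(T),\qquad v=n\sup_{f\in\mathcal F}Pf^2.\tag{1.1}$$
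Thus $W_n(\log M)$ is the largest expected maximum that can be seen on $M$ indices fixed in advance. We call $W_n$ the *profile* of $\mathcal F$.

Let $h(r)=r\log r-r+1$. For $\lambda>0$, define $\psi_\lambda(R)$ as the solution $z\ge0$ of
$$\lambda\,h(1+z/\lambda)=R.\tag{1.2}$$
These curves increase with $\lambda$, and exactly one of them passes through each point of $(0,\infty)^2$. They give the first-order size of the largest of $e^R$ independent centred Poisson variables with parameter $\lambda$, when that size and $R$ are large.

For windows of length $a_n$, under the usual bandwidth conditions, the largest value of $S_n$ is equivalent to $(2na_n\log(1/a_n))^{1/2}$. This is due to Stute [17], and its functional form to Deheuvels and Mason [7]. When $na_n$ is of order $\log n$, the curve (1.2) replaces the square root (Mason, Shorack and Wellner [13]).

Building on Weber [19] and Lifshits and Weber [11], Dindar [8] kept only $N_n$ locations and obtained a functional law with $\log N_n$ in place of $\log(1/a_n)$. His lower bound treats the windows as disjoint. In that setting, keeping $N^d$ out of $N$ windows retains a fraction $\sqrt d$ of the maximum.

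These computations rest on the near independence of disjoint windows. For a general class the size of the maximum is not known to first order, but there is the classical bound given by Bennett's inequality (see [3, Chapter 2]).

**Theorem A.** *For every admissible class with $v>0$ and every $R\ge0$, we have $W_n(R)\le\psi_v(R)$.*

We ask which laws of partial observation are possible for arbitrary classes. Our main inequality says that disjoint windows are extremal. Once a profile lies below one of the curves $\psi_\lambda$, at a height large compared with $1+\sqrt v$, it stays below that curve up to a factor close to one.

**Theorem 1.1.** *There are universal constants $C<\infty$ and $\theta_0>0$ with the following property. Let $\mathcal F$ be admissible, let $n\ge1$, $\lambda>0$ and $R_0>0$, and put $z=\psi_\lambda(R_0)$. Suppose that*
$$W_n(R_0)\le z\qquad\text{and}\qquad\theta:=(v+z)^{1/2}/z\le\theta_0 .$$
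*Then*
$$W_n(R)\le(1+C\theta^{1/6})\,\psi_\lambda(R)\qquad\text{for all }R\ge R_0.\tag{1.3}$$

Apart from monotonicity, this is asymptotically the only constraint on a profile. To make this precise, let $\mathcal F_n$ be admissible classes, with $W_n$ and $v_n$ given by (1.1). Let $R_n>0$, and set
$$Z_n=W_n(R_n),\qquad u_n(d)=W_n(dR_n)/Z_n\quad(d>0).$$
Consider the conditions

- (C1) $Z_n^2/(1+v_n)\to\infty$,
- (C2) $R_n/Z_n\to\kappa\in[0,\infty]$.

The case $\kappa=0$ is the Gaussian range, $0<\kappa<\infty$ is the Erdős–Rényi range, and $\kappa=\infty$ is the sparse range. The *curves of type $\kappa$* are the following functions of $d>0$, with parameter $\gamma>0$:
$$\gamma\sqrt d\quad(\kappa=0),\qquad\psi_\gamma(\kappa d)\quad(0<\kappa<\infty),\qquad\gamma d\quad(\kappa=\infty).$$
Let $\mathcal U_\kappa$ be the set of functions $u:(0,\infty)\to(0,\infty)$ with $u(1)=1$ such that

- (U1) $u$ is nondecreasing,
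- (U2) the parameter of the curve of type $\kappa$ through $(d,u(d))$ is nonincreasing in $d$.

For $\kappa=0$, condition (U2) says that $u(d)/\sqrt d$ is nonincreasing.

**Theorem 1.2.** (i) *Under* (C1) *and* (C2), *every subsequence of $(u_n)$ has a further subsequence converging pointwise to an element of $\mathcal U_\kappa$.*

(ii) *Conversely, let $\kappa\in[0,\infty]$ and $u\in\mathcal U_\kappa$, and let $P$ be uniform on $[0,1]$. There are numbers $R_n$ and classes $\mathcal F_n$, each consisting of the indicators of finitely many disjoint intervals, such that* (C1) *and* (C2) *hold and $u_n\to u$ pointwise.*

So the increments of the uniform empirical process already exhibit every law that a bounded empirical process can have under (C1).

Let $\rho_\kappa$ be the curve of type $\kappa$ through $(1,1)$. For $0<d\le1$,
$$d=\rho_\infty(d)\le\rho_\kappa(d)\le\rho_0(d)=\sqrt d .$$

**Corollary 1.1.** *Let $\mathcal F_n$ be admissible with $\#\mathcal F_n\le N_n$, and take $R_n=\log N_n$, so that $Z_n=w_n(\mathcal F_n)$. Assume* (C1). *For each $0<d\le1$ there are sets $T_n\subseteq\mathcal F_n$ with $\#T_n\le N_n^d$ and*
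$$\liminf_{n\to\infty}\,w_n(T_n)/w_n(\mathcal F_n)\ge d .\tag{1.4}$$
*If* (C2) *also holds, the right side may be replaced by $\rho_\kappa(d)$. For every $\kappa$ and $d$, this constant is best possible.*

*Remark 1.1.* Condition (C1) makes the maximum concentrate around its mean. It holds for every admissible class with $Z_n/\sqrt n\to\infty$, and for the disjoint windows of [8].

The requirement $Z_n\to\infty$ cannot be dropped. With one observation and $N$ disjoint sets of probability $1/N$, we have $W_1(\log M)=(M-1)/N$, so $N^d$ of the sets retain a vanishing fraction when $d<1$. We do not know whether $v_n=o(Z_n^2)$ can be weakened to $R_n\to\infty$. For Gaussian and Rademacher processes no concentration assumption is needed.

**Theorem 1.3.** *Let $\xi\in\mathbb R^m$ have independent coordinates, either all standard normal or all Rademacher. Let $T\subset\mathbb R^m$ have $N$ elements, and let $3\le M\le N$ be an integer. There is $B\subseteq T$ with $\#B\le M$ such that*
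$$\mathbb E\max_{t\in B}\langle t,\xi\rangle\ \ge\ \Big(1-C\sqrt{\tfrac{\log\log M}{\log M}}\Big)\sqrt{\frac{\log M}{\log N}}\ \mathbb E\max_{t\in T}\langle t,\xi\rangle,\tag{1.5}$$
*where $C$ is universal.*

As $M\to\infty$, the bound (1.5) is attained to first order by orthonormal vectors in the Gaussian case, and by indicators of long disjoint blocks in the Rademacher case.

*Remark 1.2.* For Gaussian processes, (1.5) up to a constant factor follows from Sudakov's minoration and the union bound. Chaining [18] and the rate–distortion bounds of Liu [12] also describe suprema up to constant factors. Such bounds cannot show that $N^{1-\varepsilon}$ points retain almost all of the maximum, or identify the possible profiles.

De, Nadimpalli, O'Donnell and Servedio [6] and Nadimpalli [14] approximate a Gaussian supremum by boundedly many coordinates to which constants are added. Without the constants no dimension-free bound is possible [6]. Here no constants are added.

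Our results concern maxima rather than functional limit sets. The observation sets are deterministic, but they depend on the law of the process.

## 2. Proofs

Theorems 1.1, 1.2 and 1.3 are proved in Sections 2.2, 2.3 and 2.4.

The idea for Theorem 1.1 is as follows. At a point where a profile crosses a curve $\psi_\lambda$ upwards, an optimal class has few near-maximizers. A randomly chosen near-maximizer then carries almost the largest possible amount of information about the sample. A logarithmic Sobolev inequality shows that it cannot carry so much.

### 2.1. Facts and notations

The letter $C$ denotes universal constants that may change from line to line. Put
$$c(b)=\frac{h(e^b)}{b(e^b-1)}=\frac1{1-e^{-b}}-\frac1b,\qquad c(0)=\frac12 .$$

**Fact 1.** *The function $c$ increases on $\mathbb R$ and tends to $1$ at $+\infty$, and $(bc(b))'\le1$. The function $\psi_\lambda$ is concave. With $b=\log(1+\psi_\lambda(R)/\lambda)$,*
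$$\psi_\lambda'(R)=\frac1b,\qquad\frac{R}{\psi_\lambda(R)}=b\,c(b),\qquad\frac{R\,\psi'_\lambda(R)}{\psi_\lambda(R)}=c(b).\tag{2.1}$$
*Moreover, for $d\ge1$,*
$$\sqrt d\le\frac{\psi_\lambda(dR)}{\psi_\lambda(R)}\le d,\qquad\sqrt{2\lambda R}\le\psi_\lambda(R)\le\sqrt{2\lambda R}+R.\tag{2.2}$$

*Proof.* The number $c(b)$ is the mean of the density proportional to $e^{by}$ on $[0,1]$, which gives its monotonicity and its limit. The inequality $(bc(b))'\le1$ reduces to $1-b\le e^{-b}$. Differentiating (1.2) gives (2.1) and concavity. The first part of (2.2) follows because $1/2\le c(b)\le1$ for $b\ge0$. The second follows from $x^2/(2+x)\le h(1+x)\le x^2/2$ for $x\ge0$. $\square$

Let $\Pi$ be a Poisson point process with finite intensity measure $\nu$. Write $\Pi f$ and $\nu f$ for integrals, and set
$$S(f)=\Pi f-\nu f,\qquad w(A)=\mathbb E\max_{f\in A}S(f).$$
In this model $v>0$ denotes any upper bound for $\nu f^2$ on the class considered. For admissible $f$ and $b>0$,
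$$\log\mathbb Ee^{bS(f)}=\nu(e^{bf}-1-bf)\le v(e^b-1-b).$$
Hence Theorem A holds in the Poisson model as well.

For a function $F$ of $\Pi$, write $F^x=F(\Pi+\delta_x)$.

**Fact 2.** (i) *Let $(p_f)_{f\in A}$ be a probability vector on a finite set, depending on $\Pi$, and let the $g_f$ be bounded measurable functions. Then*
$$\mathbb E\sum_fp_fS(g_f)=\mathbb E\int\sum_f(p_f^x-p_f)\,g_f(x)\,\nu(dx).\tag{2.3}$$

(ii) *If $F$ is square integrable, then $\operatorname{Var}F\le\mathbb E\int(F^x-F)^2\,\nu(dx)$.*

(iii) *If $F$ is positive and bounded, then*
$$\operatorname{Ent}F:=\mathbb E(F\log F)-\mathbb EF\log\mathbb EF\le\mathbb E\int F\,h(F^x/F)\,\nu(dx).$$

*Proof.* Parts (i) and (ii) are the Mecke equation and the Poincaré inequality [10, Theorems 4.1 and 18.7]. Part (iii) is the inequality of Wu [20]. $\square$

We write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms.

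**Fact 3.** *Let $\tau$ and $\tau'$ take values in a finite set $A$.*

(i) *If $Y_1,\dots,Y_K$ are independent, then*
$$I(\tau;Y_1,\dots,Y_K)\le\sum_kI\big(\tau;Y_k\mid(Y_j)_{j\ne k}\big).$$

(ii) *For every $Y$,*
$$|H(\tau\mid Y)-H(\tau'\mid Y)|\le\log2+\mathbb P(\tau\ne\tau')\log\#A.$$

*Proof.* For (i), use the chain rule. By independence its $k$th term is $I(\tau,(Y_j)_{j<k};Y_k)$. This is at most $I(\tau,(Y_j)_{j\ne k};Y_k)$, which is the $k$th term on the right. Part (ii) follows from Fano's inequality [5, Section 2.10]. $\square$

**Fact 4.** *Let $\xi$ be as in Theorem 1.3. Let $\xi'$ be a copy of $\xi$ such that the pairs $(\xi_i,\xi'_i)$ are independent, have correlation $\rho\in(0,1)$, and are jointly normal in the Gaussian case. For $a>0$ and bounded measurable $F$,*
$$\|\mathbb E(F(\xi)\mid\xi')\|_{1+a}\le\|F(\xi)\|_{1+\rho^2a}.$$

*Proof.* These are the hypercontractive inequalities of Bonami and Nelson; see [15, Chapters 9–11]. $\square$

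**Fact 5.** *For a finite admissible class $T$ and $x>0$, with $v$ as in* (1.1),
$$\mathbb P\Big(\big|\max_TS_n-w_n(T)\big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+4w_n(T)+3x}\Big).$$

*Proof.* Apply Klein and Rio [9, Theorems 1.1 and 1.2] to the functions $f-Pf$. $\square$

### 2.2. Proof of Theorem 1.1

#### 2.2.1. Preliminary lemmas

Throughout, $A$ is a finite admissible class. Ties between maximizers are broken by a fixed ordering.

**Lemma 2.1.** *The sequence $w_n(A)$ is nondecreasing and $w_n(A)/n$ is nonincreasing. If $\nu=nP$, then*
$$|w(A)-w_n(A)|\le\sqrt v+\sqrt{w_n(A)}.\tag{2.4}$$

*Proof.* The vector $(S_n(f))_{f\in A}$ is a martingale, and $(S_n(f)/n)_{f\in A}$ is a reverse martingale. Jensen's inequality gives the two monotonicity statements. They imply that $|w_m(A)-w_n(A)|\le|m-n|\,w_n(A)/n$ for all $m\ge0$.

Let $\mathcal N$ be an independent Poisson variable with mean $n$, and take $\Pi=\sum_{i\le\mathcal N}\delta_{X_i}$. Then $S(f)=S_{\mathcal N}(f)+(\mathcal N-n)Pf$. Since $\mathbb E|\mathcal N-n|\le\sqrt n$, the left side of (2.4) is at most $\sqrt v+w_n(A)/\sqrt n$. Finally, $w_n(A)\le n$. $\square$

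The second assertion of the next lemma is a Poisson form of a standard variance bound; compare [9].

**Lemma 2.2.** *For every random element $\tau$ of $A$,*
$$\mathbb E\,\Pi\tau^2\le v+6w(A)-4\,\mathbb ES(\tau).\tag{2.5}$$
*Moreover, $\operatorname{Var}(\max_AS)\le2(v+w(A))$.*

*Proof.* Let $\phi(y)=y+y^2/4$, so that $1/2\le\phi'\le3/2$ on $[-1,1]$. Let $\sigma$ maximize $S(\phi\circ f)$ over $A$, and let $\sigma^x$ be the maximizer for $\Pi+\delta_x$. Adding the two optimality inequalities gives $\phi(\sigma^x(x))\ge\phi(\sigma(x))$. Therefore
$$\phi(\sigma^x(x))-\phi(\sigma(x))\le\tfrac32\big(\sigma^x(x)-\sigma(x)\big).$$
Applying (2.3) to both sides, we obtain
$$\mathbb E\max_AS(\phi\circ f)\le\tfrac32\mathbb ES(\sigma)\le\tfrac32w(A).$$
As $S(\phi\circ\tau)\ge S(\tau)+\frac14(\Pi\tau^2-v)$, this proves (2.5).

Now let $\tau$ maximize $S$, and put $F=S(\tau)$. Then $\tau(x)\le F^x-F\le\tau^x(x)$. By the Poincaré inequality, the Mecke equation and (2.5),
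$$\operatorname{Var}F\le\mathbb E\,\nu\tau^2+\mathbb E\int\tau^x(x)^2\,\nu(dx)\le v+\mathbb E\,\Pi\tau^2\le2v+2w(A).\qquad\square$$

Russo and Zou [16] bound the expected value of a selected coordinate by the information carried by the selection. For Gibbs selections we need a reverse inequality. A related identity for the symmetrized information is given in [2].

**Lemma 2.3.** *Let $\beta>0$ and let $(a_f)_{f\in A}$ be real numbers. Given $\Pi$, draw $\tau$ with probabilities $p_f$ proportional to $\exp(a_f+\beta S(f))$. Then*
$$I(\tau;\Pi)\le\beta c(\beta)\,\mathbb ES(\tau).$$

*Proof.* By admissibility,
$$q_f:=\frac{p_f^x}{p_f}=\frac{e^{\beta f(x)}}{\sum_gp_ge^{\beta g(x)}}\le e^\beta .$$
Since $c$ is increasing and $(q-1)\log q\ge0$,
$$h(q_f)=c(\log q_f)\,(q_f-1)\log q_f\le c(\beta)\,(q_f-1)\log q_f.$$
As $\sum_f(p_f^x-p_f)=0$, it follows that
$$\sum_fp_fh(q_f)\le c(\beta)\sum_f(p^x_f-p_f)\log q_f=\beta c(\beta)\sum_f(p_f^x-p_f)f(x).$$
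Now use $I(\tau;\Pi)=\sum_f\operatorname{Ent}p_f$, Fact 2 (iii) and (2.3). $\square$

**Lemma 2.4.** *Let $\#A=e^R$ and $0\le r\le R$, and let $(Y_f)_{f\in A}$ be a random vector. Suppose that $\mathbb P(\max_BY\ge y)\le p$ for all nonempty $B\subseteq A$ with $\#B\le e^{R-r}$. Then*

(i) $\mathbb P(\#\{f:Y_f\ge y\}\ge e^r)\le3p$;

(ii) $H(\tau)\ge(R-r)\big(\mathbb P(Y_\tau\ge y)-p\big)$ *for every random element $\tau$ of $A$.*

*Proof.* (i) Let $B$ consist of $\lfloor e^{R-r}\rfloor\ge e^{R-r}/2$ independent uniform draws from $A$, independent of $Y$. It meets any given set of at least $e^r$ elements with probability at least $1-e^{-1/2}>1/3$. On the other hand, $\mathbb P(\max_BY\ge y)\le p$.

(ii) The set $B=\{f:\mathbb P(\tau=f)>e^{r-R}\}$ has at most $e^{R-r}$ elements. So $\mathbb P(\tau\notin B)\ge\mathbb P(Y_\tau\ge y)-p$, while $H(\tau)\ge(R-r)\,\mathbb P(\tau\notin B)$. $\square$

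#### 2.2.2. Proof of Theorem 1.1. First step

We bound the slope of the Poisson profile.

**Proposition 2.1.** *There are universal constants $C_1$ and $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $R=\log\#A$ and $Z=w(A)>0$. Suppose that*
$$v+Z\le\eta^{12}Z^2,\qquad R/2\le\beta Z\le2R,\tag{2.6}$$
*and that*
$$w(B)\le Z-r/\beta\quad\text{whenever}\quad0\le r\le\eta R,\ \ B\subseteq A,\ \ 1\le\#B\le e^{R-r}.\tag{2.7}$$
*Then $R\le(1+C_1\eta)\,\beta c(\beta)\,Z$.*

*Proof.* We take $\eta_0$ small enough for the numerical inequalities below. Theorem A and (2.2) give $Z\le\sqrt{2vR}+R$. With (2.6), this forces
$$R\ge\eta^{-12}/8.\tag{2.8}$$
Set
$$\varepsilon=\eta^3Z,\qquad\Delta=8\eta^2Z,\qquad\delta=\eta Z/4,\qquad\beta'=(1+\eta)\beta,\qquad K=\lceil16/\eta\rceil .$$
Then $Z/K+\Delta+\varepsilon\le\delta$ and $\beta(\delta+\varepsilon)\le\eta R$.

Assign the points of $\Pi$ independently and uniformly to $K$ blocks. This yields independent Poisson processes $\Pi_1,\dots,\Pi_K$ of intensity $\nu/K$. Put $S^k=\Pi_k-\nu/K$ and $S^{-k}=S-S^k$.

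For $B\subseteq A$, Jensen's inequality shows that $\max_BS^k$ and $\max_BS^{-k}$ have means in $[0,w(B)]$. By Lemma 2.2, these two maxima and $\max_BS$ have variance at most $2\eta^{12}Z^2$. Each therefore deviates from its mean by $\varepsilon$ or more with probability at most $2\eta^6$.

*(a) There are few near-maximizers.* Let $0\le y\le\delta$ and $r=\beta(y+\varepsilon)$. By (2.7),
$$\mathbb P\big(\max_BS\ge Z-y\big)\le2\eta^6\qquad\text{if }1\le\#B\le e^{R-r},\tag{2.9}$$
and the same holds for $S^{-k}$. Define
$$Q(y)=\#\{f:S(f)\ge Z-y\},$$
$$A_0=\{f:S(f)\ge Z-\Delta\},\qquad A_k=\{f:S^{-k}(f)\ge Z-\delta\}\quad(1\le k\le K).$$
Apply Lemma 2.4 (i) to $S$ at the points $y=\min(j\varepsilon,\delta)$, $j\ge1$, of which there are at most $\eta^{-2}$. Apply it also to each $S^{-k}$ at $y=\delta$. We obtain an event $G$ with $\mathbb P(G^c)\le C\eta^4$ on which, for $0\le y\le\delta$ and $1\le k\le K$,
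$$\max_AS\ge Z-\varepsilon,\qquad Q(y)\le e^{\beta(y+2\varepsilon)},\qquad\#A_k\le e^{\beta(\delta+\varepsilon)}.\tag{2.10}$$

*(b) Two selections that nearly agree.* For $B\subseteq A$, put
$$\pi(B)=\sum_{f\in B}e^{\beta'(S(f)-Z)}.$$
Given the blocks, draw $\tau$ from $A_0$ with law proportional to $\pi$. If $A_0$ is empty, let $\tau$ be the maximizer of $S$. The conditional law of $\tau$ depends only on $\Pi$.

Likewise draw $\tau_k$ from $A_k$ with law proportional to $\pi$, taking a fixed element of $A$ if $A_k$ is empty. The reason for introducing $\tau_k$ is that $A_k$ does not depend on $\Pi_k$.

We have $|S(\tau)-Z|\le\Delta+|\max_AS-Z|$. Hence $\mathbb ES(\tau)\ge0$ and $\|S(\tau)\|_2\le2Z$. Write
$$S^k(\tau)=S(\tau)/K+\zeta_k .$$
Given $(\Pi,\tau)$, the block labels are still independent and uniform. So $\mathbb E\zeta_k=0$ and, by (2.5),
$$\mathbb E\zeta_k^2\le\mathbb E\,\Pi\tau^2\le6\eta^{12}Z^2.\tag{2.11}$$
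On $G\cap\{|\zeta_k|\le\varepsilon\}$,
$$S^{-k}(\tau)\ge(1-1/K)(Z-\Delta)-\varepsilon\ge Z-\delta.$$
Consequently,
$$\mathbb P(\tau\notin A_k)\le C\eta^4.\tag{2.12}$$

Next we bound $\pi(A_k\setminus A_0)$ on $G$. Cut the set $\{f:\Delta<Z-S(f)\le\delta\}$ into at most $\eta^{-2}$ layers
$$\{f:y<Z-S(f)\le\min(y+\varepsilon,\delta)\},\qquad y\ge\Delta.$$
By (2.10) and the identity $\eta\Delta=8\varepsilon$, each layer has weight at most
$$e^{\beta(y+3\varepsilon)-\beta'y}\le e^{-5\beta\varepsilon}.$$
The elements of $A_k$ with $S(f)<Z-\delta$ have total weight at most
$$e^{\beta(\delta+\varepsilon)-\beta'\delta}\le e^{-5\beta\varepsilon}.$$
Also $\pi(A_0)\ge e^{-2\beta\varepsilon}$, and $\beta\varepsilon\ge\eta^{-9}/16$ by (2.6) and (2.8). Thus, on $G$,
$$\pi(A_k\setminus A_0)/\pi(A_0)\le2\eta^{-2}e^{-3\beta\varepsilon}\le\eta^4.\tag{2.13}$$

On $G$, the total variation distance between the conditional laws of $\tau$ and $\tau_k$ is at most
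$$\frac{\pi(A_0\setminus A_k)}{\pi(A_0)}+\frac{\pi(A_k\setminus A_0)}{\pi(A_0)}.$$
The first term is the conditional probability that $\tau\notin A_k$. By (2.12) and (2.13), we can couple the two selections, given the blocks, so that
$$\mathbb P(\tau\ne\tau_k)\le C\eta^4.\tag{2.14}$$

*(c) A lower bound for the information.* Lemma 2.4 (ii) and (2.9) with $y=\Delta$ give $H(\tau)\ge(1-C\eta^2)R$. By (2.10),
$$H(\tau\mid\Pi_1,\dots,\Pi_K)\le\beta(\Delta+2\varepsilon)+R\,\mathbb P(G^c)\le C\eta^2R .$$
Therefore
$$I(\tau;\Pi_1,\dots,\Pi_K)\ge(1-C\eta^2)R.\tag{2.15}$$

*(d) An upper bound for the information.* Given $(\Pi_j)_{j\ne k}$, the selection $\tau_k$ has the form required in Lemma 2.3, for the process $\Pi_k$ and the parameter $\beta'$. Hence
$$I\big(\tau_k;\Pi_k\mid(\Pi_j)_{j\ne k}\big)\le\beta'c(\beta')\,\mathbb ES^k(\tau_k).\tag{2.16}$$
By the Cauchy–Schwarz inequality, (2.11) and (2.14),
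$$\mathbb ES^k(\tau_k)\le\mathbb ES^k(\tau)+\big\|\max_AS^k-S^k(\tau)\big\|_2\,\mathbb P(\tau\ne\tau_k)^{1/2}\le Z/K+C\eta^2Z .$$
By Fact 3 (ii), (2.8) and (2.14), replacing $\tau_k$ by $\tau$ changes the left side of (2.16) by at most $C\eta^4R$.

Sum over $k$, and use Fact 3 (i), (2.15) and $K\le17/\eta$. This gives
$$(1-C\eta^2)R\le(1+C\eta)\,\beta'c(\beta')\,Z+C\eta^3R .$$
Finally, Fact 1 gives $\beta'c(\beta')\le\beta c(\beta)+\eta\beta\le(1+2\eta)\beta c(\beta)$. The proposition follows. $\square$

#### 2.2.3. Proof of Theorem 1.1. Second step

We integrate the slope bound by means of a barrier. It suffices to treat each finite subclass of $\mathcal F$, keeping $v$ as an upper bound. So let $\mathcal F$ be finite, and let $W$ be its profile in the Poisson model with $\nu=nP$. By Lemma 2.1,
$$W(R_0)\le(1+2\theta)z .$$

Write $\psi=\psi_\lambda$, $L=4C_1+1$, $\eta_1=\theta^{1/6}$ and $R_1=(1-\eta_1)R_0$. Choose $\theta_0$ so that $\eta_1\le\min(\eta_0,1/L,1/2)$. For $R\ge R_1$, define
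$$\eta(R)=\eta_1(R_0/R)^{1/24},\qquad\Psi(R)=\psi(R)\,e^{-24L\eta(R)}.$$
We claim that
$$\frac{W(R)}{\Psi(R)}\le\frac{(1+2\theta)z}{\Psi(R_1)}\qquad\text{for all }R\ge R_1.\tag{2.17}$$

The function $\Psi$ is continuous and strictly increasing, so (2.17) holds on $[R_1,R_0]$. The function $W$ is a right-continuous step function with finitely many jumps. If (2.17) fails, then $W/\Psi$ attains its maximum over $[R_1,\infty)$ at a jump point $R>R_0$ of $W$. There is then a class $A$ with $\#A=e^R$ and $Z:=w(A)=W(R)$.

Put $\eta=\eta(R)$. Since (2.17) fails at $R$,
$$Z\ge z\,\frac{\Psi(R)}{\Psi(R_1)}\ge\psi(R)\ge z\,(R/R_0)^{1/2}.$$
It follows that
$$(v+Z)/Z^2\le\theta^2(R_0/R)^{1/2}=\eta^{12}.$$

Let $b$ be as in (2.1), and let $0\le r\le\eta R$. Then $R-r\ge R_1$. We use in turn the maximality of $R$, the concavity of $\psi$ and the convexity of $\eta(\cdot)$:
$$\frac{W(R-r)}Z\le\frac{\Psi(R-r)}{\Psi(R)}\le\Big(1-c(b)\frac rR\Big)e^{-L\eta r/R}\le1-c(b)\Big(1+\frac{L\eta}4\Big)\frac rR .$$
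The last step uses $e^{-x}\le1-x/2$ on $[0,1]$, together with $r/R\le1/2$ and $c(b)\le1$. Thus (2.6) and (2.7) hold with
$$\beta=\frac{R}{Z\,c(b)\,(1+L\eta/4)} .$$
Since $Z\ge\psi(R)$, (2.1) gives $\beta\le b$, and so $c(\beta)\le c(b)$. Proposition 2.1 now yields
$$R\le\frac{1+C_1\eta}{1+L\eta/4}\,R<R .$$
This contradiction proves (2.17).

By (2.2), $z/\psi(R_1)\le(1-\eta_1)^{-1}$. Also $\eta(R_1)\le2\eta_1$. So (2.17) implies
$$W(R)\le(1+C\eta_1)\,\psi(R)\qquad(R\ge R_0).$$

It remains to return to the sample of size $n$. If $W_n(R)\le\psi(R)$, there is nothing to prove. Otherwise $W_n(R)\ge z$, and Lemma 2.1 gives $W_n(R)\le W(R)+2\theta W_n(R)$. This proves (1.3). $\square$

### 2.3. Proof of Theorem 1.2 and Corollary 1.1

We first note how the curves rescale. Let $Y_n>0$ with $R_n/Y_n\to\kappa$, let $g$ be a curve of type $\kappa$, and let $s>0$. Define $\lambda_n$ by $\psi_{\lambda_n}(sR_n)=g(s)Y_n$. Then
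$$\psi_{\lambda_n}(dR_n)/Y_n\to g(d)\qquad\text{for every }d>0.\tag{2.18}$$

For $0<\kappa<\infty$, this follows from continuity and the identity $\psi_{a\lambda}(aR)=a\psi_\lambda(R)$. In the other two cases, (2.2) shows that $dR_n/\psi_{\lambda_n}(dR_n)$ tends to $0$ or to $\infty$, locally uniformly in $d$. By (2.1), the derivative of $\log\psi_{\lambda_n}(dR_n)$ with respect to $\log d$ then tends locally uniformly to $1/2$ or to $1$, respectively. This gives (2.18).

*Proof of (i).* By Helly's theorem, any subsequence has a further subsequence along which $u_n$ converges pointwise to a nondecreasing $u:(0,\infty)\to[0,\infty]$ with $u(1)=1$.

Suppose that $u(s)<g(s)$ for some curve $g$ of type $\kappa$. Apply Theorem 1.1 with $R_0=sR_n$ and $z=g(s)Z_n$. By (C1), $\theta\to0$. Hence (2.18) gives
$$u(d)\le g(d)\qquad\text{for all }d\ge s.$$

Taking $s=1$ shows that $u$ is finite. If $u(s)=0$ for some $s<1$, letting the parameter of $g$ tend to $0$ contradicts $u(1)=1$. So $u$ is positive. Letting $g$ decrease to the curve through $(s,u(s))$ gives (U2). $\square$

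*Proof of (ii).* Let $g_s$ be the curve of type $\kappa$ through $(s,u(s))$. By (U1) and (U2),
$$g_s(\min(d,s))\le u(d),\qquad\text{with equality when }s=d.\tag{2.19}$$
Also $u(d)\le u(d')\le(d'/d)\,u(d)$ for $d\le d'$, so $u$ is continuous.

Take $R_n=(\log n)^{1/2}$. Let $Y_n$ equal $R_n^2$, $R_n/\kappa$ or $R_n^{1/2}$ according as $\kappa=0$, $0<\kappa<\infty$ or $\kappa=\infty$.

Fix a finite set $E\subset(0,\infty)$. For $s\in E$, define $\lambda_{n,s}$ by $\psi_{\lambda_{n,s}}(sR_n)=u(s)Y_n$, and take a group of $\lfloor e^{sR_n}\rfloor$ intervals of length $\lambda_{n,s}/n$. By (2.2), $\lambda_{n,s}=O(Y_n^2/R_n)$. So for large $n$ all these intervals fit disjointly in $[0,1]$, and their indicators form a class with $v_n=o(Y_n^2)$. We show that
$$W_n(dR_n)/Y_n\to\max_{s\in E}g_s(\min(d,s))\qquad(d>0).\tag{2.20}$$

By Lemma 2.1 we may work in the Poisson model, where the counts in the intervals are independent. Consider $M=\lfloor e^{dR_n}\rfloor$ intervals of the group $s$, with $d\le s$, and write $\lambda=\lambda_{n,s}$. By Theorem A, their expected maximum is at most $\psi_\lambda(dR_n)$.

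For $0<d'<d$, let $k=\lfloor\lambda+\psi_\lambda(d'R_n)\rfloor$. For large $n$ we have $k\ge\max(\lambda,1)$ and $k=O(R_n^4)$. By Stirling's formula, a given count equals $k$ with probability at least
$$\frac{e^{-\lambda h(k/\lambda)}}{e\sqrt k}\ge\frac{e^{-d'R_n}}{e\sqrt k}.$$
The product of this bound and $M$ tends to infinity. Hence the maximum is at least $\psi_\lambda(d'R_n)-1$ with probability tending to one. Its variance is $o(Y_n^2)$ by Lemma 2.2. Using (2.18) and letting $d'\uparrow d$, we find that its mean is $(g_s(d)+o(1))Y_n$.

Now consider any set of intervals drawn from several groups. Its expected maximum exceeds the largest of the expected maxima within groups by at most the sum of their standard deviations. This sum is $o(Y_n)$, uniformly in the set, by Lemma 2.2. This proves (2.20).

By (2.19), the limit in (2.20) equals $u(d)$ for $d\in E$. Let finite sets $E_j\ni1$ increase to the positive rationals. Choose $n_j\uparrow\infty$ so that, for $n\ge n_j$, the construction for $E_j$ is possible and satisfies
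$$v_n\le Y_n^2/j,\qquad\max_{d\in E_j}\big|W_n(dR_n)/Y_n-u(d)\big|\le1/j .$$
Use $E_j$ for $n_j\le n<n_{j+1}$. Then $Z_n/Y_n\to1$, conditions (C1) and (C2) hold, and $u_n\to u$ on the rationals. Since the $u_n$ are monotone and $u$ is continuous, the convergence holds for all $d>0$. $\square$

*Proof of Corollary 1.1.* Let $T_n$ attain $W_n(d\log N_n)$. By (U2), every $u\in\mathcal U_\kappa$ satisfies $u(d)\ge\rho_\kappa(d)\ge d$ for $d\le1$. Theorem 1.2 (i) therefore gives the assertion under (C2). It also gives (1.4), because every subsequence has a further subsequence satisfying (C2) for some $\kappa$. Sharpness follows from (2.20) with $E=\{1\}$ and $N_n=e^{R_n}$. $\square$

### 2.4. Proof of Theorem 1.3

The observation points will be independent copies of the maximizer. The use of hypercontractivity to contract information goes back to Ahlswede and Gács [1]. The sampling step is of the kind used in random coding and importance sampling; see [4].

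Write $\omega(B)=\mathbb E\max_{t\in B}\langle t,\xi\rangle$. Let $\omega=\omega(T)$, and let $\omega^*$ be the maximum of $\omega(B)$ over $B\subseteq T$ with $\#B\le M$. By increasing $C$ we may assume that $M$ is large, and by translation that $0\in T$.

Let $t_1\in T$ have the largest Euclidean norm $D$. Khinchin's inequality, or a direct computation in the Gaussian case, gives
$$\omega^*\ge\omega(\{0,t_1\})=\tfrac12\mathbb E|\langle t_1,\xi\rangle|\ge D/4.\tag{2.21}$$

Set
$$a=\Big(\frac{\log\log M}{\log M}\Big)^{1/2},\qquad\rho^2=(1-3a)\frac{\log M}{\log N},\qquad L=\frac M{\log M}.$$
Let $\xi'$ be as in Fact 4, and let $\tau$ maximize $\langle t,\xi\rangle$ over $T$. Put $\mu_t=\mathbb P(\tau=t)$ and $\pi_t=\mathbb P(\tau=t\mid\xi')$. With
$$\gamma=\frac{\rho^2a(1+a)}{1+\rho^2a}\in(0,1),$$
Fact 4 and concavity give
$$\mathbb E\Big(\frac{\pi_\tau}{\mu_\tau}\Big)^a=\sum_{\mu_t>0}\mu_t^{-a}\,\mathbb E\pi_t^{1+a}\le\sum_t\mu_t^{1-\gamma}\le N^\gamma\le M^{a-2a^2}.$$
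By Markov's inequality, the event $G=\{\pi_\tau\le L\mu_\tau\}$ satisfies
$$\mathbb P(G^c)\le(\log M)^{a-2}\le a^2 .$$

Let $B$ consist of $0$ and of $M-1$ independent draws from $\mu$, independent of $(\xi,\xi')$. Given $\xi'$ and $y>0$, the set
$$V=\{t:\langle t,\xi'\rangle>y,\ \pi_t\le L\mu_t\}$$
has $\mu(V)\ge\pi(V)/L$. So $B$ meets $V$ with conditional probability at least
$$1-e^{-(M-1)\pi(V)/L}\ge\big(1-e^{-(M-1)/L}\big)\,\pi(V)\ge(1-a)\,\pi(V).$$
Integrate over $y>0$ and $\xi'$. Since $\mathbb E\langle\tau,\xi'\rangle=\rho\omega$, we get
$$\omega^*\ge(1-a)\,\mathbb E\big(\langle\tau,\xi'\rangle_+\mathbf 1_G\big)\ge(1-a)\big(\rho\omega-a\|\langle\tau,\xi'\rangle\|_2\big).\tag{2.22}$$

Given $\xi$, the variable $\langle\tau,\xi'\rangle$ has mean $\rho\langle\tau,\xi\rangle$ and variance at most $D^2$. The Gaussian Poincaré inequality, or the Efron–Stein inequality in the Rademacher case, gives $\operatorname{Var}\langle\tau,\xi\rangle\le2D^2$; see [3, Chapter 3]. Hence $\|\langle\tau,\xi'\rangle\|_2\le\rho\omega+2D$. With (2.21) and (2.22), this yields
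$$(1+8a)\,\omega^*\ge(1-a)^2\rho\,\omega,$$
which implies (1.5). $\square$

## 3. Applications

We now obtain almost sure laws. Let $\mathcal F_n$ be finite admissible classes. Put $N_n=\#\mathcal F_n$ and $Z_n=w_n(\mathcal F_n)$, and let $v_n$ be as in (1.1). Let $J_n$ be the number of indices $2\le m\le n$ with $\mathcal F_m\ne\mathcal F_{m-1}$. We strengthen (C1) to

- (C3) $\dfrac{Z_n^2}{(v_n+Z_n)\,\log(J_n+\log n)}\to\infty$.

The logarithmic factor is always $O(\log n)$. It is $O(\log\log n)$ if the class changes only when $n$ is a power of two.

**Theorem 3.1.** *Assume* (C3), *and let $0<d\le1$. There are deterministic sets $T_n\subseteq\mathcal F_n$ with $\#T_n\le N_n^d$ such that, with probability 1,*
$$\lim_{n\to\infty}\frac{\max_{\mathcal F_n}S_n}{Z_n}=1\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\max_{T_n}S_n}{\max_{\mathcal F_n}S_n}\ge d.\tag{3.1}$$
*If in addition $(\log N_n)/Z_n\to\kappa$, the lower bound $d$ may be replaced by $\rho_\kappa(d)$.*

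*Proof.* Divide the integers into blocks, starting a new block at each change of class and at each integer $\lceil e^{\sqrt j}\rceil$. If $[p,q]$ is the $k$th block, then $q/p\to1$ and $k\le1+J_p+(\log p)^2$. By (C3),
$$\frac{Z_p^2}{(v_p+Z_p)\log k}\to\infty.\tag{3.2}$$
On this block let $T_n=T_p$, where $T_p$ is given by Corollary 1.1.

Let $T$ be either $T_p$ or $\mathcal F_p$, and put $F_n=\max_TS_n$. By Lemma 2.1, $w_n(T)=w_p(T)+o(Z_p)$ uniformly on the block. It therefore suffices to prove that, with probability 1,
$$\max_{p\le n\le q}|F_n-w_p(T)|=o(Z_p).\tag{3.3}$$

For the upper deviation, stop at the first $n\in[p,q]$ with $F_n\ge y$. Apply Chebyshev's inequality to the remaining increment of the function that is maximal at that time. This gives
$$\mathbb P\Big(\max_{p\le n\le q}F_n\ge y\Big)\le2\,\mathbb P\big(F_q\ge y-\sqrt{2v_q}\big).$$

For the lower deviation, let $\tau$ maximize $S_p$ over $T$. Then $F_n-F_p\ge S_n(\tau)-S_p(\tau)$. Bernstein's maximal inequality, applied given $X_1,\dots,X_p$, yields
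$$\mathbb P\Big(\min_{p\le n\le q}F_n\le F_p-x\Big)\le\exp\Big(-\frac{x^2}{2v_q+x}\Big).$$

Combine these bounds with Fact 5 at $p$ and $q$. For fixed $\epsilon\in(0,1)$ and large $k$, the left side of (3.3) exceeds $\epsilon Z_p$ with probability at most
$$C\exp\Big(-\frac{\epsilon^2Z_p^2}{C(v_p+Z_p)}\Big).$$
This is summable in $k$ by (3.2), and the Borel–Cantelli lemma gives (3.3). $\square$

Finally, let the $X_i$ have a bounded density on $\mathbb R^s$. For a kernel $K$ and bandwidths $a_n>0$, consider
$$\hat f_n(x)=\frac1{na_n^s}\sum_{i=1}^nK\Big(\frac{x-X_i}{a_n}\Big),\qquad D_n(T)=\max_{x\in T}\big|\hat f_n(x)-\mathbb E\hat f_n(x)\big| .$$
Let $G_n\subset\mathbb R^s$ be a set of $N_n\ge2$ points, and put $\mu_n=\mathbb ED_n(G_n)$. We use the conditions

- (K1) $K$ is bounded and measurable, and $0<\int K^2<\infty$,
- (K2) $a_n$ and $G_n$ change only when $n$ is a power of two,
- (K3) $na_n^s\min(\mu_n,\mu_n^2)/\log\log n\to\infty$,
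- (K4) $na_n^s\mu_n/\log N_n\to\infty$.

No spacing of the points and no smoothness of the kernel are required.

**Theorem 3.2.** *Assume* (K1)–(K3), *and let $0<d\le1$. There are deterministic sets $T_n\subseteq G_n$ with $\#T_n\le2N_n^d$ such that, with probability 1,*
$$\liminf_{n\to\infty}D_n(T_n)/D_n(G_n)\ge d .$$
*If* (K4) *also holds, the lower bound $d$ may be replaced by $\sqrt d$.*

*Remark 3.1.* Suppose that $\mu_n$ has the order $(\log N_n/(na_n^s))^{1/2}$ appearing in [8, Theorem 3.1]. Then (K3) and (K4) together amount to $\log N_n/\log\log n\to\infty$ and $na_n^s/\log N_n\to\infty$.

*Proof of Theorem 3.2.* Apply Theorem 3.1 to the admissible class
$$\mathcal F_n=\Big\{\pm\frac{K((x-\cdot)/a_n)}{2\sup|K|}:x\in G_n\Big\}.$$
It has at most $2N_n$ elements. Moreover,
$$v_n=O(na_n^s),\qquad Z_n=\frac{na_n^s\mu_n}{2\sup|K|},\qquad J_n=O(\log n).$$
So (K3) implies (C3), and (K4) gives $\kappa=0$.

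For each selected function, put into $T_n$ one point of $G_n$ that defines it. Then $\#T_n\le(2N_n)^d\le2N_n^d$, and $D_n(T_n)/D_n(G_n)$ is at least the second ratio in (3.1). $\square$
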